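\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\RB}{\mathrm{RangeBound}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{Bounding the Taylor Remainder One Point at a Time:\\
A Short Correctness Proof for AutoBound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AutoBound algorithm of Streeter and Dillon encloses a composite function
in a Taylor polynomial whose top coefficient is an interval. Its published
analysis treats scalar and multivariate functions separately, and validates
the algorithm's rules one by one using a calculus of tensor interval products.

We give a single short proof for all dimensions and degrees, which includes
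the validity of the rules. It has two steps:
\begin{enumerate}
\item Once the evaluation point is fixed, we replace each interval coefficient
by a real one, so that every rule becomes an ordinary polynomial identity.
\item We index coefficients by words, so that multiplication joins two words
and degree reduction cuts a word after its $k$th letter.
\end{enumerate}
One lemma then covers sums, products, powers, elementwise functions and
bilinear operations. The algorithm and its output are unchanged.
\end{abstract}

\section{Introduction}

A Taylor polynomial describes a function near a point. Optimization and
integration with guarantees require more, namely an error bound that holds
throughout a region. The AutoBound algorithm of Streeter and Dillon \cite{SD}
derives such a bound from a symbolic expression for a function $f$ on
$\reals^d$. Given a center $x_0$, a box $X$ (the \emph{trust region}) and a
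degree $k\ge1$, it finds an array of intervals $I$ for which
\[
f(x)\in\underbrace{T_{k-1}(x-x_0)}_{\text{Taylor polynomial at }x_0}
+\underbrace{\langle I,(x-x_0)^{\otimes k}\rangle}_{\text{enclosure of the error}}
\qquad\forall x\in X.
\]
The main result of \cite{SD} is the correctness of this algorithm: Theorem~6
there in general, and Theorem~1 in one dimension.\footnote{Numbers refer to the
main text of the revised version of \cite{SD}, which cites \cite{SDsharp} as a
companion paper.}

The argument in \cite{SD} has two parts. A short induction shows that the
algorithm is correct if its table of rules is valid. Most of the work goes into
showing that the rules are valid. Altogether, the analysis uses twelve
auxiliary results, most of them about products of tensors and tensor intervals.

In this paper we prove both parts from the definitions, using one induction
principle and two short lemmas. The main saving comes from doing the algebra on
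real numbers only. Intervals then serve just to record where those numbers lie,
and we need no distributive or associative laws for them.

\subsection{Outline}

Section~\ref{sec:defs} fixes notation. Section~\ref{sec:alg} describes the
rules and the algorithm, and states the theorem. Section~\ref{sec:related}
reviews earlier work, and Section~\ref{sec:summary} compares the two proofs.
The lemmas and the theorem are proved in Appendix~\ref{sec:proofs}.

\subsection{An End-to-End Example}

Let $f(x)=(1+x_1)\exp(x_2)$, with center $0$, trust region $[-1,1]^2$ and
$k=2$. Fix $x$ in the trust region. The quadratic enclosure of $\exp$ on
$[-1,1]$ says that there is a \emph{number} $s\in[1/e,\,e-2]$ with
$\exp(x_2)=1+x_2+sx_2^2$. We expand the product, and then absorb the last factor
of the cubic term into a coefficient:
\begin{align*}
f(x)&=1+x_1+x_2+x_1x_2+s\,x_2x_2+s\,x_1x_2x_2\\
    &=1+x_1+x_2+(1+sx_2)\,x_1x_2+s\,x_2x_2.
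\end{align*}
Both lines are equalities of real numbers. Since $1+sx_2\in[3-e,\,e-1]$, we get
\[
f(x)\in1+x_1+x_2+[3-e,\,e-1]\,x_1x_2+[1/e,\,e-2]\,x_2^2,
\]
which is the output of AutoBound. The number $s$ depends on $x$, but the
intervals do not. The general proof repeats this calculation.

\section{Definitions and Notation}\label{sec:defs}

We regard tensors as vectors. A \emph{box} (a tensor interval in \cite{SD}) is a
product $A=[\lo A,\hi A]$ of compact intervals, and we identify a point with the
box containing only that point. The product $\odot$, powers and absolute values
act coordinatewise.

A \emph{word} is a string $w=w_1\cdots w_j$ of letters from $\{1,\dots,d\}$. Its
length is $|w|=j$, and $\epsilon$ is the empty word. For $z\in\reals^d$ let
$z^w=z_{w_1}\cdots z_{w_j}$, with $z^\epsilon=1$. Concatenation satisfies
\begin{equation}\label{eq:word}
z^{uv}=z^uz^v.
\end{equation}

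\begin{definition}[Interval polynomial]\label{def:poly}
An \emph{interval polynomial} of degree $D$ is a family $P=(P_w)_{|w|\le D}$ of
boxes in a common space; absent coefficients are zero. A \emph{selection}
$p\in P$ is a choice of points $p_w\in P_w$. We put
\[
p(z)=\sum_w p_wz^w,\qquad P(z)=\{p(z):p\in P\}.
\]
\end{definition}

This is the tensor interval polynomial of \cite{SD}. Its coefficient $P_{[j]}$
there is the array $(P_w)_{|w|=j}$, and its value
$\sum_j\langle P_{[j]},z^{\otimes j}\rangle$ is defined as $\sum_wP_wz^w$,
computed in interval arithmetic. That computation gives exactly our set $P(z)$,
because real multiples and sums of intervals are the sets
$\alpha I=\{\alpha y:y\in I\}$ and $I+J=\{y+y':y\in I,\ y'\in J\}$, and the
coordinates of a point in a box can be chosen independently.

\begin{definition}[Valid hyperparameters]\label{def:valid}
The hyperparameters of AutoBound are two rules $\Sigma_0[\sigma]$ and
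$\Sigma_k[\sigma]$ for each atomic function $\sigma$, and a box-valued function
$\RB$. They are \emph{valid} if the following hold whenever they return a value.
\begin{itemize}
\item[(H1)] The box $\Sigma_0[\sigma](Y_1,\dots,Y_m)$ contains
$\sigma(y_1,\dots,y_m)$ if $y_l\in Y_l$ for all $l$.
\item[(H2)] The degree $k$ interval polynomial
$F=\Sigma_k[\sigma](P_1,\dots,P_m;Y_1,\dots,Y_m,Z)$ satisfies
$\sigma(y_1,\dots,y_m)\in F(z)$ if $z\in Z$ and $y_l\in Y_l\cap P_l(z)$ for all $l$.
\item[(H3)] $P(z)\subseteq\RB(P,Z)$ if $z\in Z$.
\end{itemize}
A rule satisfying (H1) is called a \emph{box extension} of $\sigma$.
\end{definition}

A \emph{symbolic expression} has some input variables and a finite list of
assignments $v_i=\sigma_i(v_{j_1},\dots,v_{j_m})$, each using only earlier
variables. We use the basic principle of interval analysis \cite{Moore}, stated
for arbitrary sets.

\begin{proposition}[Inclusion]\label{prop:incl}
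Attach a set $C_i$ to each variable $v_i$ of a symbolic expression. If the
inputs lie in their sets, and each $\sigma_i$ maps
$C_{j_1}\times\dots\times C_{j_m}$ into $C_i$, then $v_i\in C_i$ for all $i$.
\end{proposition}
\begin{proof}
By induction the arguments of $\sigma_i$ lie in their sets, so its value lies in
$C_i$.
\end{proof}

In particular, evaluating an expression with a box extension at each step gives
a box extension of the whole expression.

\section{Correctness of the AutoBound Algorithm}\label{sec:alg}

\subsection{Box Extensions of Atomic Functions}\label{sec:box}

For sums, differences, $\odot$, powers and elementwise functions, the default
rule $\Sigma_0$ returns the smallest box containing the image, so (H1) holds by
definition. The default $\RB(P,Z)$ evaluates $\sum_wp_wz^w$ on the boxes $P_w$
and $Z$ using these rules, so (H3) follows from Proposition~\ref{prop:incl}.

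For a bilinear map $\beta(y,y')_i=\sum_{j,l}W_{ijl}\,y_jy'_l$, there are three
options in \cite{SD}. The first evaluates this sum in interval arithmetic, and
is also covered by Proposition~\ref{prop:incl}. The other two use only calls to
$\beta$. Write $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$.

\begin{lemma}\label{lem:bilinear}
Suppose $W\ge0$. Let $A,B$ be boxes with midpoints $\mu,\nu$ and radii $r,r'$.
For $y\in A$ and $y'\in B$, the value $\beta(y,y')$ lies in
\begin{equation}\label{eq:midrad}
\beta(\mu,\nu)+[-1,1]\bigl(\beta(r,|\nu|)+\beta(|\mu|,r')+\beta(r,r')\bigr),
\end{equation}
read coordinatewise, and also in
\begin{equation}\label{eq:signs}
\begin{split}
\bigl[\,&\beta(\lo A^+,\lo B^+)+\beta(\hi A^+,\lo B^-)
        +\beta(\lo A^-,\hi B^+)+\beta(\hi A^-,\hi B^-),\\
        &\beta(\hi A^+,\hi B^+)+\beta(\lo A^+,\hi B^-)
        +\beta(\hi A^-,\lo B^+)+\beta(\lo A^-,\lo B^-)\,\bigr].
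\end{split}
\end{equation}
\end{lemma}

Matrix products and convolutions have $W\ge0$. Theorem~3 of \cite{SD} states
\eqref{eq:signs} without this hypothesis, but it cannot be dropped: for
$\beta(y,y')=-yy'$ and $A=B=[0,1]$, the formula gives lower endpoint $0$ and
upper endpoint $-1$. A general $\beta$ is a difference of two maps with
nonnegative coefficients, and one can subtract the two resulting boxes.

Note that all the box extensions in this subsection send points to points.

\subsection{Interval Polynomial Extensions of Atomic Functions}\label{sec:rules}

Each default rule $\Sigma_k[\sigma]$ expands a polynomial and then reduces its
degree. We describe this pattern first, and then list its instances.

\subsubsection*{Expanding and Folding}

\begin{definition}[Expansion]\label{def:expansion}
An \emph{expansion} of $\sigma$ for the arguments $P_1,\dots,P_m$ and
$Y_1,\dots,Y_m$ consists of a function $g$, a box $S$ of parameters (possibly
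none), and finitely many symbolic expressions $e_w=e_w(p_1,\dots,p_m,s)$ such that:
\begin{itemize}
\item[(E1)] if $y_l\in Y_l$ for all $l$, then
$\sigma(y_1,\dots,y_m)=g(y_1,\dots,y_m;s)$ for some $s\in S$;
\item[(E2)] $g(p_1(z),\dots,p_m(z);s)=\sum_we_wz^w$ for all selections
$p_l\in P_l$, all $s\in S$ and all $z$.
\end{itemize}
\end{definition}

An \emph{expand-and-fold rule} evaluates the expressions $e_w$ on the
coefficients of the $P_l$ and on $S$, using any box extensions. This gives an
interval polynomial $Q$. If $Q$ has degree at most $k$, the rule may return
$F=Q$. Otherwise it \emph{folds} $Q$: it forms the interval polynomial $R$ whose
coefficients are the arrays $R_v=(Q_{uv})_{|u|=k}$, and returns $F$, where
\begin{equation}\label{eq:fold}
F_w=Q_w\quad\text{for }|w|<k,\qquad (F_u)_{|u|=k}=\RB(R,Z).
\end{equation}
This is the single call to $\RB$ in the rules of \cite{SD}. Their inner product
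contracts trailing indices, which here are the letters of $v$.

\begin{lemma}\label{lem:fold}
If $\RB$ satisfies (H3), then every expand-and-fold rule satisfies (H2).
\end{lemma}

\subsubsection*{The Default Rules}

Table~\ref{tab:rules} gives the expansions behind the default rules. In every
row, (E2) follows by multiplying out and applying \eqref{eq:word}. In the first
four rows $g=\sigma$, so (E1) is trivial. Fractional and negative powers are
treated as elementwise functions, and a quotient as a product with a reciprocal.

\begin{table}[ht]
\centering
\caption{Expansions of the atomic functions. Here $p,q$ are selections of the
arguments, and $\tilde p$ is $p$ with $c$ subtracted from its constant term. An
empty product is $1$.}\label{tab:rules}
\medskip
\begin{tabular}{lll}
\toprule
Atomic function & $g$ & $e_w$\\
\midrule
Constant & $\gamma$ & $\gamma$ if $w=\epsilon$, and $0$ otherwise\\[3pt]
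Sum or difference & $y\pm y'$ & $p_w\pm q_w$\\[3pt]
Bilinear, including $\odot$ & $\beta(y,y')$ & $\sum_{uv=w}\beta(p_u,q_v)$\\[3pt]
Integer power $\ell\ge0$ & $y^\ell$ &
 $\sum_{u_1\cdots u_\ell=w}p_{u_1}\odot\dots\odot p_{u_\ell}$\\[3pt]
Elementwise $\sigma$ & $\sum_{j=0}^ks_j\odot(y-c)^j$ &
 $\sum_{j=0}^ks_j\odot\sum_{u_1\cdots u_j=w}\tilde p_{u_1}\odot\dots\odot\tilde p_{u_j}$\\
\bottomrule
\end{tabular}
\end{table}

As in \cite{SD}, the rule in the last row is supplied with an enclosure of
$\sigma$: a center $c$ and boxes $S_0,\dots,S_k$ with
\begin{equation}\label{eq:atom}
\sigma(y)\in\sum_{j=0}^kS_j\odot(y-c)^j\qquad\forall y\in Y_1.
\end{equation}
This is (E1) with $S=S_0\times\dots\times S_k$. Any center is allowed, including
the center $0$ used to describe the multivariate rule in \cite{SD}. The rule is
\emph{Taylor-centered}, as in their one-dimensional default, if $c$ is the
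constant coefficient of $P_1$ (which must then be a point) and
$S_j=\sigma^{(j)}(c)/j!$ for $j<k$. In that case $\tilde p$ has no constant term.
The \emph{sharp} choice of $S_k$ is, in each coordinate, the smallest closed
interval containing
$\bigl(\sigma(y)-\sum_{j<k}S_j(y-c)^j\bigr)/(y-c)^k$ for all $y\in Y_1$ other
than $c$. It satisfies \eqref{eq:atom} by construction.

Definition~\ref{def:expansion} leaves us free to rewrite the $e_w$ in any way
that preserves (E2). It therefore covers the refinements used in \cite{SD}:
collecting like terms, treating repeated factors as powers, and using Fa\`a di
Bruno's formula. It also covers their \emph{batched} bilinear rule, in which one
assignment computes the whole array $(\beta(p_u,q_v))_{|u|=i,\,|v|=j}$. This
assignment is again bilinear, with nonnegative coefficients if $\beta$ has them,
so the box extensions of \S\ref{sec:box} apply to it.

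\subsection{Pseudocode and Analysis}

\begin{quote}
\textbf{Algorithm AutoBound} \cite{SD}.\\
\textbf{Input:} a symbolic expression for $f$ with input $v_0=x$ and output
$v_n$, a center $x_0\in\reals^d$, a box $X\subset\reals^d$, and a degree $k\ge1$.
\begin{enumerate}
\item Let $P_0(z)=x_0+z$, $Y_0=X$ and $Z=X-x_0$.
\item For $i=1,\dots,n$, where $v_i=\sigma_i(v_{j_1},\dots,v_{j_m})$, let
\begin{align*}
P_i&=\Sigma_k[\sigma_i](P_{j_1},\dots,P_{j_m};Y_{j_1},\dots,Y_{j_m},Z),\\
Y_i&=\Sigma_0[\sigma_i](Y_{j_1},\dots,Y_{j_m})\cap\RB(P_i,Z).
\end{align*}
\item Return $P_n$.
\end{enumerate}
\end{quote}
The algorithm AutoBound1D of \cite{SD} is the case in which all variables are
scalars.

\begin{theorem}[Correctness of AutoBound]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For any valid hyperparameters, the output satisfies
$f(x)\in P_n(x-x_0)$ for all $x\in X$.
\item[(ii)] The default hyperparameters of \S\ref{sec:box} and \S\ref{sec:rules}
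are valid. If their elementwise rules are Taylor-centered, then all coefficients
of degree less than $k$ in every $P_i$ are points.
\item[(iii)] For any valid hyperparameters, suppose that the coefficients of
degree less than $k$ in $P_n$ are points, and let $\tau$ be the polynomial they
form. If $x_0\in X$ and $f$ is $k-1$ times differentiable at $x_0$, then $\tau$
agrees on $Z$ with the degree $k-1$ Taylor polynomial $T_{k-1}$ of
$z\mapsto f(x_0+z)$. If $X$ has nonempty interior, they agree everywhere.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~6 of \cite{SD}, and part (ii) verifies its hypothesis for
the default rules. For scalar functions, the three parts give their
Theorem~1.\footnote{We read its condition on the leading entries of the
coefficient list as referring to degrees $0,\dots,k-1$, as in Lemma~2 of
\cite{SD}. That lemma assumes $k$ derivatives and $d=1$. If $X$ is a single
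point, (H2) constrains only constant coefficients, so agreement on $Z$ is all
that can hold for arbitrary valid rules.}

The proof of (i) applies Proposition~\ref{prop:incl} to the sets
$Y_i\cap P_i(x-x_0)$. Using one set per variable also accounts for the
intersection in step 2, which the inductions printed in \cite{SD} pass over.
The details are in Appendix~\ref{sec:proofs}.

\subsection{Limitations}

We work in exact real arithmetic with bounded intervals, as in the definitions
of \cite{SD}. The theorem concerns runs in which every rule returns a value,
which excludes, for example, taking the reciprocal of an interval containing
$0$. We do not address the tightness of the output, or the separate problem of
finding closed forms for the sharp intervals $S_k$, which is treated in
\cite{SDsharp}.

\section{Related Work}\label{sec:related}

The algorithm, its rules and its correctness theorem are due to Streeter and
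Dillon \cite{SD}. Our proof of part (i) is a compressed form of their induction,
and both go back to Moore \cite{Moore}. Arithmetic and degree reduction for
interval polynomials appear in Rokne \cite{Rokne}. Enclosures of this kind with
$k=1$ and $k=2$ are closely related to the interval slopes of Krawczyk and
Neumaier \cite{KN} and the slope tuples of Schnurr \cite{Schnurr}.

The closest arguments come from the literature on Taylor models \cite{MB}.
Jolde\c{s} \cite{Joldes} treats sums, products and compositions of univariate
models with remainder $\delta(x-x_0)^k$, where $\delta$ is chosen from an
interval separately for each $x$. She also identifies their polynomial part with
the Taylor polynomial (see the summary in \cite[Appendix~B.4]{DGP}). Van der
Hoeven \cite{vdH} uses related models. Guillemot and Lairez \cite[\S6.2]{GL}
give a very brief account of addition and multiplication in one variable, in
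which a product is expanded and then ``squeezed'' one degree at a time. Thus
pointwise selection and expanding before reducing are both known ideas. Our
contribution is to combine them into one lemma that covers every AutoBound rule,
for tensors of any shape and any range bounder. Indexing by words is the
standard description of the tensor algebra. Machine-checked proofs exist for
Taylor models with an additive interval remainder \cite{Coq,TI}, which is a
different form of bound.

Formula \eqref{eq:midrad} is the classical midpoint-radius product (see Rump
\cite{Rump}); a special case is used in interval bound propagation \cite{Gowal}.
We take formula \eqref{eq:signs}, and the two decompositions used to prove
Lemma~\ref{lem:bilinear}, from \cite{SD}.

\section{Summary and Conclusions}\label{sec:summary}

At a fixed point of the trust region, each default rule of AutoBound encloses
the coefficients of an exact identity between real polynomials. This observation
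proves the rules valid all at once, and makes a separate one-dimensional
analysis unnecessary. The twelve auxiliary results of \cite{SD} are replaced as
follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Purpose & In \cite{SD} & Here\\
\midrule
Composing enclosures & Proposition 1 & Proposition~\ref{prop:incl}\\
Exact evaluation & Propositions 2, 5; Lemma 4 & Remark after Definition~\ref{def:poly}\\
Tensor product identities & Propositions 4, 6; Theorem 4 & $z^{uv}=z^uz^v$\\
Bilinear maps on boxes & Proposition 3; Lemma 1; Theorem 3 & Lemma~\ref{lem:bilinear}\\
Polynomial rules & Theorem 5; rule-by-rule derivations & Lemma~\ref{lem:fold}\\
Taylor coefficients & Lemma 2 & Theorem~\ref{thm:main}(iii)\\
\bottomrule
\end{tabular}
\end{center}

To justify an expand-and-fold rule for a new atomic function, it is enough to
check (E1) and (E2), neither of which involves interval arithmetic.

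\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Extensions of Atomic Functions}

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
The claimed inequalities are linear in $\beta$, and each coordinate of $\beta$
is a nonnegative combination of products $y_jy'_l$. So it suffices to treat the
product of two real numbers $y,y'$. Then \eqref{eq:midrad} follows from
\[
yy'-\mu\nu=(y-\mu)\nu+\mu(y'-\nu)+(y-\mu)(y'-\nu)
\]
and the triangle inequality. For \eqref{eq:signs}, write
\[
yy'=y^+(y')^++y^+(y')^-+y^-(y')^++y^-(y')^-.
\]
We have $y^\pm\in[\lo A^\pm,\hi A^\pm]$ and $(y')^\pm\in[\lo B^\pm,\hi B^\pm]$.
Each of these intervals lies on one side of $0$, so each of the four products is
monotone in both factors. Its lower and upper bounds are therefore the
corresponding terms of \eqref{eq:signs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Fix $z\in Z$ and $y_l\in Y_l\cap P_l(z)$. Choose selections $p_l\in P_l$ with
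$p_l(z)=y_l$, and choose $s$ as in (E1). By Proposition~\ref{prop:incl}, the
resulting values $e_w$ lie in $Q_w$. By (E1) and (E2),
\[
\sigma(y_1,\dots,y_m)=\sum_we_wz^w\in Q(z).
\]
This proves (H2) if the rule returns $Q$. If it folds, put
$t_u=\sum_ve_{uv}z^v$ for $|u|=k$. The array $(t_u)_{|u|=k}$ lies in $R(z)$, so
$t_u\in F_u$ by (H3) and \eqref{eq:fold}. Every word of length at least $k$ is
uniquely of the form $uv$ with $|u|=k$. Hence, by \eqref{eq:word},
\[
\sum_we_wz^w=\sum_{|w|<k}e_wz^w+\sum_{|u|=k}t_uz^u\in F(z).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Fix $x\in X$, and let $z=x-x_0$ and $C_i=Y_i\cap P_i(z)$. Then $x\in C_0$.
For $i\ge1$, (H3) gives
\[
C_i=\Sigma_0[\sigma_i](Y_{j_1},\dots,Y_{j_m})\cap P_i(z).
\]
By (H1) and (H2), $\sigma_i$ maps $C_{j_1}\times\dots\times C_{j_m}$ into this
set. Proposition~\ref{prop:incl} gives $f(x)\in C_n\subseteq P_n(z)$.

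(ii) Conditions (H1) and (H3) were checked in \S\ref{sec:box}, and (H2) is
Lemma~\ref{lem:fold} applied to Table~\ref{tab:rules}. The coefficients of $P_0$
are points. For $|w|<k$, the expression $e_w$ involves only argument
coefficients of degree at most $|w|$. In the last row it involves only those
$s_j$ with $j\le|w|$, since $\tilde p$ has no constant term, and these $S_j$ are
points. Collecting like terms and batching respect degrees, so they do not
affect these observations. The default box extensions send points to points, and
folding does not change coefficients of degree less than $k$. The claim follows
by induction on $i$.

(iii) The top coefficients of $P_n$ are bounded, so (i) gives
$f(x_0+z)=\tau(z)+O(\|z\|^k)$ on $Z$. For $k=1$, taking $z=0$ shows that $\tau$
is the constant $f(x_0)=T_0$. For $k\ge2$, Taylor's theorem with Peano remainder
gives $f(x_0+z)=T_{k-1}(z)+o(\|z\|^{k-1})$. Fix $z\in Z$. Since $Z$ is convex and
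contains $0$, the function $\lambda\mapsto(\tau-T_{k-1})(\lambda z)$ is
$o(\lambda^{k-1})$ as $\lambda\downarrow0$. It is a polynomial of degree at most
$k-1$, so it vanishes identically, and $\lambda=1$ gives $\tau(z)=T_{k-1}(z)$.
Finally, polynomials that agree on a nonempty open set agree everywhere.
\end{proof}

\end{document}
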